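# Optimal Matroid Kernels for Inner-Product Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study matroids of rank $D$ in which each arm has a feature $f\in\mathbb R_+^d$ and receives weight $\langle f,q\rangle$ once a query $q\in\mathbb R_+^d$ arrives. We ask how many arms must be kept so that, for every query, they contain a base that no exchange improves by more than a factor $c$ in the exchanged arm. For $c=1+\epsilon$, the worst-case answer is $(1+o(1))\pi D/\sqrt{8\epsilon}$ when $d=2$, and $D\cdot(\Theta(1)/\epsilon)^{(d-1)/2}$ in general. For $c\ge2$ and large rank, it is $D\cdot2^{\Theta(d/c+\log d)}$. Thus general matroids can need exponentially more arms than uniform matroids, for which $2dD$ suffice at $c=\sqrt{2d}$. All our upper bounds for general matroids come from running the greedy algorithm on a fixed family of weighted geometric means of the features. The kept set is therefore easy to update and merge, and its size does not depend on the range of the features. In the sublinear-time semi-bandit algorithm FasterCUCB, this reduces the number of dynamic bases from $O(\log^{4m+4}T)$ to $O(\log^{m/2}T)$ at precision $\log^{-m}T$.

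## 1. Introduction

Index policies for matroid semi-bandits repeatedly compute a maximum-weight base over $K$ arms. Tzeng, Ohsaka and Ariu (2024) observed that the UCB index is an inner product between a two-dimensional *feature* of the arm and a *query* determined by the round. They round the features, fix in advance a set of directions that represents every ordering of the rounded features, and maintain one dynamic base per direction. For precision $\epsilon$ this takes $O(\epsilon^{-4}\log^4R)$ bases, where $R$ bounds the ratio between positive values of a coordinate.

Their construction shows that a small set of arms, which we call a *kernel*, can serve all queries at once. It raises two questions. *How small can a kernel be for an arbitrary matroid? And should the orders used to build it be induced by inner products at all?*

In this work, we determine the worst-case kernel size (Theorem 4.1). The bound has a sharp leading constant for $d=2$, and it is tight up to a factor $2^{O(d)}$ for small error in dimension $d$. For large approximation factors and large rank, it is tight up to the constant in the exponent. The answer to the second question is no. Fixed directions provably pay for both $1/\epsilon$ and $\log R$, whereas geometric means pay only $1/\sqrt\epsilon$. For example, the three greedy bases for the scores $\alpha$, $\beta$ and $\alpha\beta$ serve every query on features $(\alpha,\beta)$ within a factor $5/4$, on every matroid.

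| Method ($d=2$) | Number of maintained bases |
|---|---|
| Tzeng et al. (2024) | $O(\epsilon^{-4}\log^4R)$ |
| Grid of queries (cf. Helfrich et al., 2022) | $O(\epsilon^{-1}\log(R/\epsilon))$ |
| Any fixed set of directions (Proposition 5.4) | $\Omega(\epsilon^{-1}\log R)$ |
| **Geometric means (this work)** | $\pi/\sqrt{8\epsilon}+O(\log(2/\epsilon))$ |
| Any method that keeps bases (this work) | more than $\pi/\sqrt{8\epsilon}$ |

*Table 1. The first two methods answer a query from one stored base. Ours runs the greedy algorithm on the union of the stored bases.*

Our upper bound rests on letting the order depend on the *arm being certified* as well as on the query. The query splits that arm's weight into shares, one per coordinate. A geometric mean whose exponents are close to those shares in Kullback–Leibler divergence ranks no much lighter arm above it. It therefore suffices to cover the simplex of shares, which does not depend on the scale of the features.

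In high dimension this construction is wasteful for uniform matroids. We show that it is nevertheless optimal for general matroids, using the matroid of an inclusion matrix. The separation between the two classes already appears when the rank is polynomial in $d$ (Theorem 5.3).

Section 2 gives the definitions, and Section 3 discusses earlier work. Section 4 builds and maintains the kernel, Section 5 proves the lower bounds, and Section 6 returns to semi-bandits. Statements marked $(*)$ are proved in the appendices.

## 2. Preliminaries

We write $\mathcal P_d$ for the probability simplex in $\mathbb R^d$ and $\mathrm{KL}(b\|a)=\sum_i b_i\log(b_i/a_i)$. Logarithms are natural unless a base is shown. Running times count real arithmetic operations, including $\log$ and $\exp$.

**Matroid.** Let $\mathcal M$ be a matroid of rank $D\ge1$ on $[K]$, and let $\mathrm{cl}(X)$ be the set of arms spanned by $X$. One membership test in the greedy algorithm takes time $\mathcal T_{\rm member}$. We use two standard facts.

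- **(G)** If $B$ is a maximum-weight base of the restriction to $S$, then for every $\tau$, the set $\{j\in B:w_j\ge\tau\}$ spans $\{j\in S:w_j\ge\tau\}$.
- **(E)** For any bases $B,B'$, there is a bijection $g:B'\setminus B\to B\setminus B'$ such that $B-g(k)+k$ is a base for every $k\in B'\setminus B$ (Brualdi, 1969).

**Stable bases.** For $c\ge1$ and weights $w\in\mathbb R_+^K$, a base $B$ is *$c$-stable* if $cw_j\ge w_k$ whenever $j\in B$, $k\notin B$ and $B-j+k$ is a base.

**Lemma 2.1** $(*)$. *For $S\subseteq[K]$, the following are equivalent:*

1. *Every arm $k$ lies in $\mathrm{cl}\{j\in S:cw_j\ge w_k\}$.*
2. *$S$ contains a $c$-stable base.*
3. *$S$ has rank $D$, and every maximum-weight base within $S$ is $c$-stable.*

*Moreover, $B$ is $c$-stable if and only if every base $B'$ has a bijection $g:B'\to B$ that fixes $B\cap B'$ pointwise and satisfies $cw_{g(j)}\ge w_j$ for all $j\in B'$.*

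Such a bijection is what the regret analysis of Tzeng et al. (2024, Lemma 5.2) uses. Summing over it shows that a $c$-stable base has at least $1/c$ times the maximum total weight. The converse fails, since one very heavy arm can hide errors on all the others.

**Kernels.** An *instance* is a matroid with features $f_1,\dots,f_K\in\mathbb R_+^d$. A query $q\in\mathbb R_+^d$ induces the weights $w_k=\langle f_k,q\rangle$. A set $S$ is a *$c$-kernel* if it contains a $c$-stable base for every query. Let $\kappa_D(d,c)$ be the largest size of a minimum $c$-kernel over all instances of rank $D$.

**Universal scores.** A family $\Phi$ of functions $\mathbb R_+^d\to\mathbb R$ is *$c$-universal* if, for all $f,q\in\mathbb R_+^d$, some $\varphi\in\Phi$ satisfies

$$\varphi(f')\ge\varphi(f)\ \Longrightarrow\ c\langle f',q\rangle\ge\langle f,q\rangle\qquad\text{for all }f'\in\mathbb R_+^d. \tag{1}$$

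Let $N(d,c)$ be the minimum size of such a family. This definition involves neither a matroid nor any data.

## 3. Related Works

**Kernels for inner products.** In rank one, our kernels are the regret-minimizing sets of Nanongkai et al. (2010). Their worst-case size in fixed dimension is $\Theta(\epsilon^{-(d-1)/2})$ (Agarwal et al., 2017). This follows from $\epsilon$-kernels (Agarwal et al., 2004), and the exponent goes back to Dudley (1974). Agarwal et al. (2010) maintain $\epsilon$-kernels dynamically, and Agarwal et al. (2008) handle several outliers by peeling, which corresponds to a uniform matroid.

These constructions normalize the point set first. For a general matroid, a single normalization does not suffice, because arms of very different scales can all be needed. Our universal scores are analogous to the locality-sensitive orderings of Chan et al. (2020) for distances.

**Parametric matroids and semi-bandits.** Hausbrandt and Ruzika (2025) compute the optimal bases for all values of several parameters. Helfrich et al. (2022) approximate the total weight in general multi-parametric problems by a geometric grid of queries, whose size depends on the range of the data. We know of no earlier range-free kernel for general matroids, and of no separation between classes of matroids in kernel size. Recent semi-bandit work studies best-of-both-worlds regret (Chen and Honda, 2026) and optimal asymptotic regret with finitely many membership tests (arXiv:2612.34328). Those results concern scalar rewards rather than arbitrary queries.

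**Borrowed tools.** Bounding a sum from below by a monomial is the condensation step of geometric programming (Duffin, 1970). Qi et al. (2016) use geometric means as the *queries* of a regret-minimizing set, whereas we use them to serve linear queries. Tang (2022) studies divergence coverings of the simplex. Lemma 5.2 restates the inclusion-matrix method of Frankl and Wilson (1981) in the form used by Haviv (2018, Proposition 4.3) to bound minrank. Theorem 5.3 also uses coordinate sampling (Indyk and Motwani, 1998) and the determinant argument for volumetric spanners (Bhaskara et al., 2023).

## 4. Maintaining a Kernel over Inner-Product Weights

### 4.1 Problem Setting and Main Results

**Theorem 4.1.** *Let $d\ge2$, $D\ge1$ and $0<\epsilon\le1$. There is an absolute constant $C$ such that the following hold.*

*(i) In the plane,*
$$\frac{\pi}{\sqrt{8\epsilon}}<\frac{\kappa_D(2,1+\epsilon)}D\le N(2,1+\epsilon)\le\frac{\pi}{\sqrt{8\epsilon}}+C\log\frac2\epsilon .$$

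*(ii) In every dimension,*
$$\Big(\frac1{8\epsilon}\Big)^{\frac{d-1}2}\le\frac{\kappa_D(d,1+\epsilon)}D\le N(d,1+\epsilon)\le\Big(\frac C\epsilon\Big)^{\frac{d-1}2}.$$

*(iii) For $c\ge2$,*
$$d\le\frac{\kappa_D(d,c)}D\le N(d,c)\le d\,C^{2d/c}.$$
*If $D\ge2^d$, then also $\kappa_D(d,c)/D\ge\frac12\,3^{\lfloor d/(4\lceil c\rceil)\rfloor}$. In this range, $\log(\kappa_D(d,c)/D)$ and $\log N(d,c)$ are both $\Theta(d/c+\log d)$.*

For the dynamic problem, let $\mathcal A$ be an algorithm that maintains an exact maximum-weight base. Suppose it takes time $\mathcal T_{\rm update}$ per weight change and reports its base in time $O(D)$. Balanced search trees give $\mathcal T_{\rm update}=O(\log K)$ for uniform and partition matroids. For graphic matroids, polylogarithmic amortized time is available (Holm et al., 2001).

**Theorem 4.2.** *Let $N$ be any of the upper bounds on $N(d,c)$ in Theorem 4.1. A deterministic structure with at most $N$ copies of $\mathcal A$ maintains a $c$-kernel of size at most $ND$. It supports:*

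- *Update-Feature, which changes one feature, in time $O(N(d+\mathcal T_{\rm update}))$;*
- *Find-Base, which returns a $c$-stable base for a given query, in time $O(ND(d+\log(ND)+\mathcal T_{\rm member}))$.*

*It needs no bounds on the features. Writing $S(X)$ for the kernel it computes from a set $X$ of arms, we have $S(X\cup Y)=S(S(X)\cup S(Y))$.*

The last identity says that kernels can be merged any number of times without loss of accuracy. In particular, a kernel can be computed in one pass while storing $ND+1$ arms.

### 4.2 From Inner Products to Geometric Means

**Lemma 4.3.** *Let $\Phi$ be $c$-universal. For each $\varphi\in\Phi$, let $B_\varphi$ be a maximum-weight base for the weights $\varphi(f_k)$. Then $\bigcup_\varphi B_\varphi$ is a $c$-kernel. Hence $\kappa_D(d,c)\le D\,N(d,c)$.*

*Proof.* Fix a query $q$ and an arm $k$, and choose $\varphi$ satisfying (1) for $(f_k,q)$. By (G), $k$ is spanned by the arms $j\in B_\varphi$ with $\varphi(f_j)\ge\varphi(f_k)$. Each of them has $cw_j\ge w_k$. Now apply Lemma 2.1. $\square$

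Different arms may use different scores for the same query. To exploit this freedom, define for $b\in\mathcal P_d$

$$\varphi_b(f)=\prod_{i:\,b_i>0}f_i^{\,b_i}.$$

Call $\mathcal B\subseteq\mathcal P_d$ a *$c$-net* if every $a\in\mathcal P_d$ has some $b\in\mathcal B$ with $\mathrm{KL}(b\|a)\le\log c$.

**Lemma 4.4.** *If $\mathcal B$ is a $c$-net, then $\{\varphi_b:b\in\mathcal B\}$ is $c$-universal.*

*Proof.* Fix $f$ and $q$. If $\langle f,q\rangle=0$, then (1) is trivial. Otherwise, let $a_i=f_iq_i/\langle f,q\rangle$ and choose $b\in\mathcal B$ with $\mathrm{KL}(b\|a)\le\log c$. Since the divergence is finite, $f_i,q_i>0$ on the support $I$ of $b$. In particular, $\varphi_b(f)>0$. For any $f'\in\mathbb R_+^d$, the weighted AM–GM inequality gives

$$\frac{\langle f',q\rangle}{\langle f,q\rangle}\ge\sum_{i\in I}b_i\cdot\frac{a_if'_i}{b_if_i}\ge\prod_{i\in I}\Big(\frac{a_if'_i}{b_if_i}\Big)^{b_i}=e^{-\mathrm{KL}(b\|a)}\,\frac{\varphi_b(f')}{\varphi_b(f)} .$$

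The right-hand side is at least $1/c$ when $\varphi_b(f')\ge\varphi_b(f)$. $\square$

For the example in Section 1, write $a=(1-x,x)$. Use $b=(1,0)$ for $x\le\frac15$, use $b=(0,1)$ for $x\ge\frac45$, and use $b=(\frac12,\frac12)$ in between. In each case $\mathrm{KL}(b\|a)\le\log\frac54$.

### 4.3 Covering the Simplex

In the coordinates $\sqrt{a_i}$, the simplex is part of a sphere, and the divergence behaves like a squared distance away from the boundary. Near the boundary we round down, so that $b$ puts no mass where $a$ has almost none.

**Lemma 4.5** $(*)$. *There are explicit nets of the following sizes:*

1. *a $(1+\epsilon)$-net of $\mathcal P_2$ of size $\pi/\sqrt{8\epsilon}+O(\log(2/\epsilon))$;*
2. *a $(1+\epsilon)$-net of $\mathcal P_d$ of size at most $(C/\epsilon)^{(d-1)/2}$;*
3. *for $c\ge2$, a $c$-net of $\mathcal P_d$ of size at most $d\,C^{2d/c}$.*

Lemmas 4.3–4.5 prove all the upper bounds in Theorem 4.1.

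### 4.4 The Algorithm and Its Complexity

> **Algorithm 1.** Fix a $c$-net $\mathcal B$ from Lemma 4.5. Ties are broken by arm index.
>
> **Initialize.** For each $b\in\mathcal B$, start a copy $\mathcal A_b$ with weights $\varphi_b(f_k)$.
>
> **Update-Feature**$(k,f)$. Store $f$, and set the weight of $k$ to $\varphi_b(f)$ in every $\mathcal A_b$.
>
> **Find-Base**$(q)$. Let $S$ be the union of the bases held by the copies. Return the greedy base of $S$ for the weights $\langle f_k,q\rangle$.

*Proof of Theorem 4.2.* By Lemmas 4.3 and 4.4, $S$ is a $c$-kernel. By Lemma 2.1, its greedy base is $c$-stable. An update evaluates at most $N$ scores and changes one weight per copy. A query evaluates, sorts and tests at most $ND$ arms. This gives the time bounds.

Let $G_b(X)$ be the greedy base of $X$ in the order of $\varphi_b$. It consists of the arms of $X$ not spanned by earlier arms of $X$. Hence

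$$G_b(X\cup Y)\subseteq G_b(X)\cup G_b(Y)\subseteq S(X)\cup S(Y)\subseteq X\cup Y.$$

Deleting arms outside a greedy base does not change that base. So $G_b(S(X)\cup S(Y))=G_b(X\cup Y)$, and taking the union over $b$ proves the identity. $\square$

## 5. Lower Bounds

Call an arm $k$ *essential* if some query gives $w_k>0$ and

$$k\notin\mathrm{cl}\{j\ne k:cw_j\ge w_k\}.$$

By Lemma 2.1, an essential arm lies in every $c$-kernel. Essential arms remain essential in a direct sum. Therefore, if an instance of rank $D_0\le D$ has $K_0$ essential arms, taking copies and padding with coloops gives

$$\kappa_D(d,c)\ge\lfloor D/D_0\rfloor K_0\ge\frac{DK_0}{2D_0}. \tag{2}$$

### 5.1 Small Error

For small error, the usual sphere packing in rank one already matches the upper bound.

**Lemma 5.1** $(*)$. *There are rank-one instances with $d$ essential arms for every $c$. For $c=1+\epsilon$, there are rank-one instances with at least $(8\epsilon)^{-(d-1)/2}$ essential arms, and with more than $\pi/\sqrt{8\epsilon}$ when $d=2$.*

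Together with the first inequality of (2), this proves parts (i) and (ii) of Theorem 4.1, and the bound $\kappa_D(d,c)\ge dD$ in part (iii).

### 5.2 Large Approximation Factors

Here rank one is not enough. We need a matroid with many more arms than its rank, in which no arm is spanned by the arms that even slightly resemble it.

**Lemma 5.2** $(*)$. *Let $r\ge2$ and $t\ge1$ be integers, and put $n=4rt$. There is a real-representable matroid whose $K_0$ arms are the $rt$-subsets of $[n]$ and whose rank $D_0\le2^n$ satisfies $K_0\ge3^tD_0$. In this matroid, no arm $A$ is spanned by $\{A'\ne A:|A\cap A'|\ge t\}$.*

*Proof of the remaining bound in Theorem 4.1(iii).* Put $r=\lceil c\rceil$ and $t=\lfloor d/(4r)\rfloor$. We may assume $t\ge1$. Take the matroid of Lemma 5.2, and let $f_A\in\{0,1\}^d$ be the indicator vector of $A$.

Under the query $f_A$, we have $w_A=rt$ and $w_{A'}=|A\cap A'|$. Thus $cw_{A'}\ge w_A$ forces $|A\cap A'|\ge t$, and every arm is essential. Since $D_0\le2^d\le D$, inequality (2) gives $\kappa_D(d,c)\ge3^tD/2$. Combining this with $\kappa_D(d,c)\ge dD$ gives $\log(\kappa_D(d,c)/D)=\Omega(d/c+\log d)$. $\square$

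### 5.3 Separating General Matroids from Uniform Matroids

The preceding matroid has rank exponential in $d$. Sampling the features gives a separation at much smaller ranks. As in Tzeng et al. (2024), a base of a partition matroid takes one arm from each of $D$ parts.

**Theorem 5.3** $(*)$.

*(a) If $c\ge\sqrt{2d}$, every instance on a uniform or partition matroid has a $c$-kernel of size at most $2dD$.*

*(b) For every $\gamma\in(0,1]$, there are $\delta,C_\gamma>0$ such that*
$$\kappa_D(d,c)\ge D^{1+\delta}\qquad\text{whenever } D\ge2^{1/\delta}\text{ and } d\ge C_\gamma\,c^{1+\gamma}\log_2D.$$

At $c=\sqrt{2d}$, uniform matroids need at most $2d$ arms per unit of rank, while general matroids need $2^{\Omega(\sqrt d)}$ by Theorem 4.1(iii).

Now take $c=d^{0.9}$, $\gamma=0.1$ and $D=d^{L}$ for a fixed integer $L$. For large $d$, part (b) gives $d^{\delta L}$ arms per unit of rank. Since $L$ is arbitrary, no bound of the form $D\cdot\mathrm{poly}(d)$ holds for general matroids, even at polynomial rank.

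### 5.4 Fixed Directions and Other Data Structures

Orders induced by fixed directions cannot match Theorem 4.1(i), even if features are rounded and all stored bases are pooled at query time.

**Proposition 5.4** $(*)$. *Let $0<\epsilon\le1/12$ and $R>3$. Fix a rounding rule with $f\le\tilde f\le(1+\epsilon)f$ coordinatewise, and a finite set $\mathcal H\subset\mathbb R_+^2\setminus\{0\}$. Suppose that, in every rank-one instance with features in $[1,R]^2$, the arms maximizing $\langle\tilde f_k,h\rangle$ for some $h\in\mathcal H$ form a $(1+\epsilon)$-kernel. Then*
$$|\mathcal H|\ge\frac{\log(R/3)}{36\epsilon}.$$

**Remark 5.5.** Our lower bounds on kernel size are also lower bounds, in bits, on any deterministic structure that returns $c$-stable bases, even one that knows the matroid. Give each essential arm $k$ a parallel copy. Encode one bit by choosing which of the two carries $f_k$, and give the other the zero feature. Under the query witnessing that $k$ is essential, every $c$-stable base contains the carrier and therefore omits its copy. All the bits can thus be recovered.

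## 6. Application to FasterCUCB

We allow vector rewards and changing preferences, so that the queries really are arbitrary. Assume that $\mathcal M$ has no loops. Arm $k$ produces i.i.d. rewards in $[0,1]^p$ with mean $\mu_k$. A sequence of preferences $q_t\in\mathcal P_p$ is fixed in advance, and $q_t$ is revealed at the start of round $t$.

The learner plays a base $B_t$, observes the reward vectors of its arms, and earns the sum of their inner products with $q_t$. The expected regret $R(T)$ is measured against an optimal base $B_t^\star$ for each round. The case $p=1$ is the usual matroid semi-bandit.

Following Tzeng et al. (2024), first spend at most $K$ rounds pulling every arm once. Then give arm $k$ the feature $(\hat\mu_k,n_k^{-1/2})\in\mathbb R_+^{p+1}$, where $\hat\mu_k$ is its empirical mean and $n_k$ is its number of pulls. In round $t$, run Algorithm 1 with $c=1+\epsilon$ on the query $(q_t,\sqrt{2\log t})$, play the returned base, and update its $D$ features.

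Let $\Delta_k$ be the smallest positive value of $\langle\mu_j-\mu_k,q_t\rangle$ over rounds $t\le T$ with $k\notin B_t^\star$ and arms $j\in B_t^\star$. Set $\Delta_k=\infty$ if there is none.

**Theorem 6.1** $(*)$. *For fixed $p$ and $0<\epsilon\le1$, each round after initialization takes time*
$$O\big(D\epsilon^{-p/2}(\log(2D/\epsilon)+\mathcal T_{\rm member}+\mathcal T_{\rm update})\big).$$
*The regret satisfies*
$$R(T)\le\epsilon DT+4\sqrt{2KDT\log T}+4pKD.$$
*If $2\epsilon\le\min_k\Delta_k$, then also*
$$R(T)\le\sum_k\frac{64\log T}{\Delta_k}+4pKD.$$

For $p=1$ and $\epsilon=\log^{-m}T$, the last bound applies for all large $T$ and has the same order as the bound for CUCB (Kveton et al., 2014). The structure keeps $O(\log^{m/2}T)$ dynamic bases instead of $O(\log^{4m+4}T)$. It also does not require rewards to be bounded away from zero.

## 7. Conclusion

A fixed family of geometric means gives kernels of essentially optimal worst-case size for matroids with nonnegative inner-product weights. Two questions remain open. Our exponential lower bound needs large rank, and Theorem 5.3 does not determine $\kappa_D(d,c)$ for all smaller ranks. We also do not know whether graphic and transversal matroids behave like uniform matroids or like the inclusion matroid in high dimension.

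## References

- P. K. Agarwal, S. Har-Peled, K. R. Varadarajan. Approximating extent measures of points. *J. ACM*, 2004.
- P. K. Agarwal, S. Har-Peled, H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete Comput. Geom.*, 2008.
- P. K. Agarwal, N. Kumar, S. Sintos, S. Suri. Efficient algorithms for $k$-regret minimizing sets. arXiv:1702.01446, 2017.
- P. K. Agarwal, J. M. Phillips, H. Yu. Stability of $\epsilon$-kernels. *ESA*, 2010.
- A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.
- R. A. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1969.
- T. M. Chan, S. Har-Peled, M. Jones. On locality-sensitive orderings and their applications. *SIAM J. Comput.*, 2020.
- B. Chen, J. Honda. A polynomial-time best-of-both-worlds algorithm for matroid semi-bandit problems. arXiv:2611.30104, 2026.
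- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- R. J. Duffin. Linearizing geometric programs. *SIAM Review*, 1970.
- *Finite structural queries for asymptotically optimal matroid semi-bandits.* arXiv:2612.34328, 2026.
- P. Frankl, R. M. Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1981.
- N. Hausbrandt, S. Ruzika. Multi-parametric matroids: applications to interdiction and weight set decomposition. arXiv:2503.08178, 2025.
- I. Haviv. On minrank and the Lovász theta function. arXiv:1802.03920, 2018.
- S. Helfrich, A. Herzel, S. Ruzika, C. Thielen. An approximation algorithm for a general class of multi-parametric optimization problems. *J. Comb. Optim.*, 2022.
- J. Holm, K. de Lichtenberg, M. Thorup. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *J. ACM*, 2001.
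- P. Indyk, R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.
- B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, B. Eriksson. Matroid bandits: fast combinatorial optimization with learning. *UAI*, 2014.
- D. Nanongkai, A. Das Sarma, A. Lall, R. J. Lipton, J. Xu. Regret-minimizing representative databases. *PVLDB*, 2010.
- J. Qi et al. $K$-regret queries using multiplicative utility functions. arXiv:1609.07964, 2016.
- J. Tang. *Divergence Covering.* PhD thesis, MIT, 2022.
- R.-C. Tzeng, N. Ohsaka, K. Ariu. Matroid semi-bandits in sublinear time. *ICML*, 2024. arXiv:2405.17968.

## Appendix A. Proofs for Sections 2 and 4

**Proof of Lemma 2.1.** For a base $B$ and $k\notin B$, the set $B-j+k$ is a base exactly when $j$ lies in the fundamental circuit of $k$. Hence $B$ is $c$-stable if and only if

$$k\in\mathrm{cl}\{j\in B:cw_j\ge w_k\}\qquad\text{for every arm }k.$$

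For $k\in B$, this condition holds because $c\ge1$. The characterization gives $2\Rightarrow1$. If 1 holds, then $S$ spans $\mathcal M$, and (G) with $\tau=w_k/c$ gives the displayed condition for every maximum-weight base within $S$. So $1\Rightarrow3$, and $3\Rightarrow2$ is immediate.

If $B$ is $c$-stable, extend the bijection from (E) by the identity on $B\cap B'$. For the converse, take $B'=B-j+k$, which forces $g(k)=j$. $\square$

**Proof of Lemma 4.5.**

*Part 1.* Write $a(u)=(\cos^2u,\sin^2u)$ and $F_\theta(u)=\mathrm{KL}(a(\theta)\|a(u))$. By symmetry, it suffices to cover $u\in[0,\pi/4]$ using centers $\theta\in[0,\pi/4]$. We have $F_\theta(\theta)=0$ and

$$F_\theta'(v)=\frac{4\sin(v-\theta)\sin(v+\theta)}{\sin2v}.$$

For $\theta\le v\le\pi/4$, we have $\sin(v+\theta)\le\sin2v$. For $0<u\le v\le\theta$, the monotonicity of $\sin x/x$ gives $\sin(v+\theta)/\sin2v\le(v+\theta)/(2v)\le\theta/u$. Integrating,

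$$F_\theta(u)\le\begin{cases}2(u-\theta)^2,&\theta\le u\le\pi/4,\\[2pt] 2(\theta-u)^2\,\theta/u,&0<u\le\theta.\end{cases} \tag{3}$$

Let $h=\sqrt{\log(1+\epsilon)/2}$, and say that $\theta$ *covers* $u$ if $F_\theta(u)\le2h^2$. Put $x_j=h(2j-\sum_{i\le j}1/i)$, so that $x_j\ge jh$. We show by induction that $j$ centers cover $[0,\min\{x_j,\pi/4\}]$.

The center $0$ handles $j=1$. If $x_j<\pi/4$, add the center

$$\theta=\min\Big\{x_j+\frac{hj}{j+1},\ \frac\pi4\Big\}.$$

For $u\in[x_j,\theta]$, we have $\theta-u\le hj/(j+1)$ and $\theta/u\le1+1/(j+1)\le(1+1/j)^2$. So $\theta$ covers $u$ by (3). It also covers $[\theta,\min\{\theta+h,\pi/4\}]$, and the right endpoint of this interval equals $\min\{x_{j+1},\pi/4\}$.

Thus $\pi/(8h)+O(\log(2/\epsilon))$ centers cover $[0,\pi/4]$. Reflection doubles this number. Finally, $\log(1+\epsilon)\ge\epsilon/(1+\epsilon)$ gives $\pi/(4h)\le\pi/\sqrt{8\epsilon}+O(1)$.

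*Part 2.* Put $\rho=4\sqrt{d/\epsilon}$. The net consists of the vectors $(z_i^2/\|z\|_2^2)_{i\le d}$ for nonnegative integer vectors $z$ with $\rho-\sqrt d\le\|z\|_2\le\rho$.

Given $a\in\mathcal P_d$, let $z_i=\lfloor\rho\sqrt{a_i}\rfloor$. This vector satisfies the norm constraints. Put $e_i=a_i-z_i^2/\rho^2$, so that $0\le e_i\le2\sqrt{a_i}/\rho$. With sums over the support of $a$, and using Cauchy–Schwarz for the second bound,

$$V:=\sum_i\frac{e_i^2}{a_i}\le\frac{4d}{\rho^2}=\frac\epsilon4,\qquad E:=\sum_ie_i\le\sqrt V\le\frac12.$$

The corresponding net point is $b_i=(a_i-e_i)/(1-E)$. By Jensen's inequality,

$$e^{\mathrm{KL}(b\|a)}\le\sum_i\frac{b_i^2}{a_i}=\frac{1-2E+V}{(1-E)^2}\le1+4V\le1+\epsilon.$$

To count the net, note that the cubes $z+[0,1)^d$ are disjoint. They lie in the nonnegative orthant, between the spheres of radii $\rho-\sqrt d$ and $\rho+\sqrt d\le5\sqrt{d/\epsilon}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. The number of cubes is therefore at most

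$$2^{-d}\cdot2\sqrt d\cdot d\Big(\frac{2\pi e}d\Big)^{d/2}\Big(\frac{25d}\epsilon\Big)^{\frac{d-1}2}\le5d\Big(\frac{107}\epsilon\Big)^{\frac{d-1}2}\le\Big(\frac C\epsilon\Big)^{\frac{d-1}2}$$

for $d\ge2$ and a suitable constant $C$. For $d=1$, one point suffices.

*Part 3.* Split $[d]$ into $m=\min\{\lfloor c/2\rfloor,d\}$ blocks, each of size at most $\lceil d/m\rceil$. Take the union of the $2$-nets from Part 2 on the blocks.

Given $a$, some block $I$ has mass $a(I)\ge1/m$. Let $a'$ be $a$ conditioned on $I$, and choose $b$ in that block's net with $\mathrm{KL}(b\|a')\le\log2$. Then

$$\mathrm{KL}(b\|a)=\mathrm{KL}(b\|a')+\log\frac1{a(I)}\le\log(2m)\le\log c.$$

Since $m\le d$ and $\lceil d/m\rceil-1\le4d/c$, the union has size at most $d\,C^{2d/c}$. $\square$

## Appendix B. Proofs for Section 5

**Proof of Lemma 5.1.** Take a rank-one matroid without loops. If the features are unit vectors with pairwise inner products below $1/c$, then the query $f_k$ shows that arm $k$ is essential. The $d$ coordinate vectors have this property for every $c$.

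For $c=1+\epsilon$, take a maximal set of points at pairwise distance at least $\sqrt{2\epsilon}$ in the nonnegative part of the unit ball of $\mathbb R^{d-1}$. The balls of radius $\sqrt{2\epsilon}$ around these points cover that region. So there are at least $2^{-(d-1)}(2\epsilon)^{-(d-1)/2}=(8\epsilon)^{-(d-1)/2}$ points. Lifting them to the upper unit hemisphere in $\mathbb R^d$ does not decrease distances. The resulting inner products are at most $1-\epsilon<1/c$.

For $d=2$, take the unit vectors at angles $0,\sqrt{2\epsilon},2\sqrt{2\epsilon},\dots$ in $[0,\pi/2]$. There are more than $\pi/\sqrt{8\epsilon}$ of them, and $\cos\sqrt{2\epsilon}\le1-\epsilon+\epsilon^2/6<1/(1+\epsilon)$. $\square$

**Proof of Lemma 5.2.** Put $s=rt$. Represent an $s$-set $A$ by the real vector $v_A$, indexed by the $(s-t)$-subsets $X$ of $[n]$, with $v_A(X)=\mathbb 1\{X\subseteq A\}$. Then $K_0=\binom ns$ and $1\le D_0\le\binom n{s-t}\le 2^n$. For $j\le s=n/4$, we have $\binom nj/\binom n{j-1}=(n-j+1)/j\ge3$. Hence $K_0\ge3^tD_0$.

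Fix $A$. For $0\le i\le s-t$ and any $s$-set $A'$, count the pairs $Y\subseteq X\subseteq A'$ with $Y\subseteq A$, $|Y|=i$ and $|X|=s-t$. This gives

$$\sum_X\binom{|A\cap X|}i\,v_{A'}(X)=\binom{s-i}{s-t-i}\binom{|A\cap A'|}i .$$

The first factor on the right is positive, and the polynomials $\binom xi$ for $i\le s-t$ span all polynomials of degree at most $s-t$. So for any such polynomial $P$, there is a linear functional taking the value $P(|A\cap A'|)$ on every $v_{A'}$.

Choose $P(x)=\prod_{j=t}^{s-1}(x-j)$. The functional vanishes on $v_{A'}$ whenever $A'\ne A$ and $|A\cap A'|\ge t$, and it is nonzero on $v_A$. Thus $v_A$ is not in the span of those vectors. $\square$

**Proof of Theorem 5.3(a).** We first show that any finite nonempty set of features contains at most $2d$ features whose best weight is at least $1/\sqrt{2d}$ times the best weight of the set, for every query. This is trivial if all features are zero.

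Otherwise, work in their linear span. Choose $x_1,\dots,x_{2d}$ from the set, allowing repetition, to maximize $\det G$, where $G=\sum_ix_ix_i^\top$. The numbers $\tau_i=x_i^\top G^{-1}x_i$ sum to at most $d$, so some $\tau_i\le1/2$. For any feature $f$ in the set, put $\tau=f^\top G^{-1}f$. Maximality gives

$$1\ge\frac{\det(G-x_ix_i^\top+ff^\top)}{\det G}=(1-\tau_i)(1+\tau)+(x_i^\top G^{-1}f)^2\ge\frac{1+\tau}2 .$$

So $\tau\le1$. By Cauchy–Schwarz, $\langle f,q\rangle^2\le\tau\sum_j\langle x_j,q\rangle^2\le2d\max_j\langle x_j,q\rangle^2$. All weights are nonnegative, which proves the claim.

For a partition matroid, apply the claim to each part. For a uniform matroid, apply it $D$ times, removing the selected arms each time and stopping if none remain. For any query and any unselected arm $k$, each of the $D$ layers contains an arm $j$ with $cw_j\ge w_k$. These $D$ distinct arms span $k$. $\square$

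**Proof of Theorem 5.3(b).** Set

$$r=\lceil4^{1/\gamma}\rceil,\qquad\delta=\frac1{8r},\qquad C_\gamma=6(4r)^{1+\gamma},\qquad t=\Big\lfloor\frac{\log_2D}{4r}\Big\rfloor .$$

Then $t\ge2$ and $n=4rt\le\log_2D$. Use the matroid of Lemma 5.2. Let $\ell$ be the least integer with $r^\ell\ge4c$. Since $4\le r^\gamma$ and $r^\ell\le4cr$, we have $(4r)^\ell\le(4cr)^{1+\gamma}$. The hypothesis on $d$ therefore gives

$$\nu:=d(4r)^{-\ell}\ge6n .$$

Draw $Z_1,\dots,Z_d$ independently and uniformly from $[n]^\ell$. Let coordinate $i$ of $f_A$ be $1$ if all entries of $Z_i$ lie in $A$, and $0$ otherwise. Then $\langle f_A,f_{A'}\rangle$ is binomial with mean $d(|A\cap A'|/n)^\ell$. This mean equals $r^\ell\nu$ when $A'=A$, and it is at most $\nu$ when $|A\cap A'|<t$. Chernoff bounds give

$$\Pr\big[\langle f_A,f_A\rangle\le r^\ell\nu/2\big]\le e^{-r^\ell\nu/8}\le e^{-2n},$$
$$\Pr\big[\langle f_A,f_{A'}\rangle\ge2\nu\big]\le e^{-\nu/3}\le e^{-2n}\qquad\text{if }|A\cap A'|<t .$$

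There are at most $4^n$ ordered pairs, and $4^ne^{-2n}<1$. So some choice of the $Z_i$ avoids all these events. For that choice, $|A\cap A'|<t$ implies

$$c\langle f_{A'},f_A\rangle<2c\nu\le r^\ell\nu/2<\langle f_A,f_A\rangle .$$

By Lemma 5.2, the query $f_A$ shows that $A$ is essential. Since $D_0\le2^n\le D$ and $t\ge2$, inequality (2) gives $\kappa_D(d,c)\ge3^tD/2\ge2^tD\ge D^{1+\delta}$. $\square$

**Proof of Proposition 5.4.** For $s\in[1,R/3]$, consider three parallel arms with features

$$(3,s),\qquad(1,3s),\qquad(2+3\epsilon)(1,s).$$

The query $(1,1/s)$ gives them weights $4$, $4$ and $4+6\epsilon$, so the third arm is essential. It must therefore maximize the rounded weight for some $h\in\mathcal H$. With $x=h_1$ and $y=sh_2$, this implies

$$(1+\epsilon)(2+3\epsilon)(x+y)\ge\max\{3x+y,\ x+3y\}=2(x+y)+|x-y| .$$

Hence $|x-y|\le6\epsilon(x+y)$. Since $6\epsilon\le1/2$, both $x$ and $y$ are positive, and

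$$|\log(x/y)|\le\log\frac{1+6\epsilon}{1-6\epsilon}\le18\epsilon .$$

Each $h$ thus serves only an interval of values of $\log s$ of length at most $36\epsilon$. These intervals must cover $[0,\log(R/3)]$. $\square$

## Appendix C. Proof of Theorem 6.1

The running time follows from Theorem 4.2 with $d=p+1$, since a round makes one query and $D$ updates.

Put $\lambda_t=\sqrt{2\log t}$. Call round $t$ *good* if, for every arm, every coordinate and every $n\le t$, the average of the first $n$ samples is within $\lambda_t/\sqrt n$ of its mean. By Hoeffding's inequality, round $t$ fails to be good with probability at most $2pKt^{-3}$. Each round costs at most $D$. The initialization and the bad rounds therefore contribute at most $KD+3pKD\le4pKD$ to the expected regret.

Consider a good round after initialization, and write $m_k=\langle\mu_k,q_t\rangle\in[0,1]$. The weights $w_k$ induced by the query satisfy

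$$m_k\le w_k\le m_k+\frac{2\lambda_T}{\sqrt{n_k}} .$$

Let $g:B_t^\star\to B_t$ be the bijection of Lemma 2.1. For $j\in B_t^\star\setminus B_t$, charge $m_j-m_k$ to the arm $k=g(j)\in B_t\setminus B_t^\star$. The charges sum to the regret of the round. Since $w_k\ge w_j/(1+\epsilon)\ge m_j-\epsilon$,

$$m_j-m_k\le\epsilon+\frac{2\lambda_T}{\sqrt{n_k}} . \tag{4}$$

Each arm is charged at most once for each value of $n_k$, and there are at most $DT$ pulls in total. Summing (4) and applying Cauchy–Schwarz bounds the charges by $\epsilon DT+4\lambda_T\sqrt{KDT}$. This proves the first regret bound.

Now suppose $2\epsilon\le\min_k\Delta_k$. A positive charge $x$ to arm $k$ satisfies $x\ge\Delta_k\ge2\epsilon$, so (4) gives $x\le4\lambda_T/\sqrt{n_k}$. In particular, $n_k\le(4\lambda_T/\Delta_k)^2$. The total charge to $k$ is therefore at most

$$\sum_{1\le n\le(4\lambda_T/\Delta_k)^2}\frac{4\lambda_T}{\sqrt n}\le\frac{32\lambda_T^2}{\Delta_k}=\frac{64\log T}{\Delta_k}.$$

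Summing over $k$ proves the second bound. $\square$
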